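# An Inertia-Free Inexact SQP Method with a Fixed Forcing Term and Optimal Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the linear systems of a sequential quadratic programming (SQP) method must be solved when the problem is nonconvex and the linear solver is a black box. A call to the solver need only reduce a residual by a fixed factor $\kappa\in[\frac12,1)$, and it need not reveal the inertia of the matrix. We consider equality constrained problems with an objective bounded below, bounded derivatives, Lipschitz Hessians, and uniformly full-rank Jacobians. For these we give a deterministic method that finds an $\epsilon$-KKT point in $O(\epsilon^{-3/2}/(1-\kappa))$ calls. No deterministic method has a better order in $\epsilon$, even with exact factorizations. Given a bound on the Hessian of the Lagrangian, a randomized variant finds an approximate second-order point with high probability, at the cost of one logarithmic factor. For unconstrained problems with no bound on the Hessian, and solvers that may also stop at a direction of small curvature, we prove that deterministic methods cannot improve the factor $1/(1-\kappa)$ either.

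**Key words.** equality constrained optimization, sequential quadratic programming, inexact linear system solvers, inertia-free methods, worst-case complexity

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C55, 90C60

## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^t$ are smooth and possibly nonconvex. In large applications the Newton systems of (1.1) are passed to a solver designed for the application, such as multigrid or a preconditioned Krylov method. Such a solver can be expected to reduce a residual. It cannot be expected to produce a descent direction or to report the inertia of the matrix.

For nonlinear equations with nonsingular Jacobians, reducing the residual by any fixed factor suffices for local convergence [8]. Byrd, Curtis, and Nocedal [2] asked what accuracy is needed for global convergence on (1.1). In their experiments a test on the residual alone failed on 14% of the problems, even with the tolerance $2^{-10}$. They therefore continue each solve until conditions tied to a merit function hold. Their analysis assumes bounded multipliers and Hessians that are positive definite on the null space of the constraints, and it leaves the indefinite case open. Later methods [3, 6] treat that case by testing the curvature along the step and solving again with a modified Hessian. These analyses give no worst-case rate.

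We show that a fixed reduction of the residual is enough after all, provided that unfinished linear algebra is carried from one iterate to the next. Let $\kappa\in[\frac12,1)$ be the reduction factor. Apart from this factor, the errors of the solver may be adversarial.

1. Under smoothness, boundedness, and full-rank assumptions (Assumptions 4.1), a deterministic method reaches KKT error $\epsilon$ in $O(\epsilon^{-3/2}/(1-\kappa))$ calls (Theorem 4.7). The count includes all auxiliary solves. The method uses no inertia, null-space basis, or problem constant, and nothing is assumed about the multipliers or the definiteness of the Hessian.
2. Given a bound on the Hessian of the Lagrangian, the same solver yields approximate second-order points with high probability, for one additional logarithmic factor (Theorem 5.2).
3. Without constraints, the first bound holds with a constant independent of the norm of the Hessian. For deterministic methods and the solvers of §3.1, it is then optimal jointly in $\epsilon$ and $\kappa$, up to an additive logarithmic term (Theorems 6.1 and 6.2).

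The order $\epsilon^{-3/2}$ is the best possible with exact Hessians and unlimited linear algebra [4]. Thus, for finding KKT points in the worst case, halving a residual is as useful as factoring the matrix, up to a constant.

The order $\epsilon^{-3/2}$ was first attained by cubic regularization [5, 14]. Constrained methods with bounds of this type include [7] and the recent method of Dimou and O'Neill [9]. They minimize cubic or trust region models to an accuracy that tightens with the step length. Smee and Roosta [16] give worst-case guarantees for a line search method with inexact steps and indefinite Hessians, built around a minimum residual solver. The line search SQP bounds surveyed there are of order $\epsilon^{-2}$. Saddle points can be escaped by randomizing a particular Krylov method [10, 15] or by shift-and-invert iterations with accurate solves [1, 11].

Iterative refinement converts fixed accuracy into high accuracy, so these techniques can be expected to give bounds in our setting with additional logarithmic factors. To our knowledge, the bound in item 1, which has no such factor, is new even without constraints.

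Several of our ingredients are borrowed. The shift of order $\sqrt\epsilon$, and the use of a regularized Newton step as either a descent or a negative curvature direction, follow Royer, O'Neill, and Wright [15]. Alternating Lagrangian decrease with feasibility steps is the idea of inexact restoration [13]. Warm starts are a known way to remove logarithms in convex optimization [12]. The lower bound splices paths into the function of [4], in the spirit of [17]. The new elements are the rule by which an unfinished step is kept or discarded, the randomized feedback of residuals in §5, and the construction of an uninformative solver in §6.

Section 2 outlines the method and §3 states it. Sections 4–6 prove the three results, and §7 discusses local convergence and limitations.

## 2. Outline of the Algorithm

Write $z=(x,\lambda)$ and $\mathcal L(z)=f(x)+\lambda^Tc(x)$. Let $g$ be the gradient of $f$, let $A$ be the Jacobian of $c$, and let $W=\nabla^2_{xx}\mathcal L$. Define

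$$F(z)=\begin{bmatrix}g+A^T\lambda\\ c\end{bmatrix},\qquad K_\mu(z)=\begin{bmatrix}W+\mu I&A^T\\ A&0\end{bmatrix}.$$

Then $K_0$ is the Jacobian of $F$, and a regularized SQP step $p=(d,\delta)$ solves $K_\mu p=-F$. We call $z$ an *$\epsilon$-KKT point* if $\|F(z)\|\le\epsilon$.

A small relative residual does not make a step useful, even without constraints. If $W=\mathrm{diag}(1,a^2)$ and $g=(1,a)$, then $d=(-1,1/a)$ has relative residual below $2a$, and yet $g^Td=0$.

We therefore keep two points. The *base point* $z$ is where the problem is linearized. The *target* $\hat z=(\hat x,\hat\lambda)$ estimates the endpoint of the SQP step. For a shift $\nu>0$ and a radius $r>0$, set

$$R=F(z)+K_\nu(z)(\hat z-z),\qquad S=\max\{\|R\|,\ r\|\hat x-x\|,\ r^2\}. \tag{2.1}$$

Each iteration asks the solver to reduce $R$ by the factor $\kappa$.

If the resulting step from $z$ is short, its endpoint becomes the target and $S$ decreases. If it is long, then its residual is small *relative to its length*. One of its two orientations then decreases the Lagrangian, whatever the inertia may be. In this case we move the base point a distance of order $r$ and keep the *old* target.

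Moving the base point affects $R$ only through a Taylor remainder and the shift, so $S$ grows by at most a constant factor. Each move therefore undoes the work of only $O(1/(1-\kappa))$ calls. When $S$ reaches $r^2$, the target is an approximate KKT point.

To use $\mathcal L$ as a merit function, we keep the base point nearly feasible, with nearly least-squares multipliers. Fix $\bar c>0$ with $\bar c\ge\|c(x_0)\|$, and let $X=\{x:\|c(x)\|\le\bar c\}$. We say that $z$ is *$r$-balanced* if

$$x\in X,\qquad \|c(x)\|\le r^2,\qquad \|A(x)\nabla_x\mathcal L(z)\|\le r. \tag{2.2}$$

**Notation.** Norms are Euclidean or the induced operator norms. Quantities written without an argument are evaluated at the current point.

## 3. Step Computation and Selection

### 3.1. Termination tests

A *call* gives the solver a point $z$, a shift $\mu>0$, a tolerance $s>0$, and a vector $b$. The solver may return any $p=(d,\delta)$ that passes one of two tests.

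**Termination Test I.** $\ \|b-K_\mu p\|\le\kappa\|b\|$.

**Termination Test II.** $\ d\neq0$, $\ \|Ad\|\le s\|d\|$, and $d^T(W+\mu I)d\le s\|d\|^2$.

If $K_\mu$ is nonsingular, Test I can be met and the solver is free to ignore Test II. If $K_\mu$ is singular and $A$ has full row rank, every nonzero null vector passes Test II. So a valid answer always exists under our assumptions. The choice of answer may depend on the problem and on the whole history of the run.

We also allow, and count, calls in which $W+\mu I$ is replaced by $I$ and Test I is required. They provide *normal solves*, which find $y$ with

$$\|AA^Ty-b\|\le\tfrac14\|b\|. \tag{3.1}$$

Indeed, if $v+A^Ty=e_1$ and $Av+b=e_2$, then $AA^Ty-b=Ae_1-e_2$. Iterative refinement from zero thus achieves (3.1) in at most $\lceil\ln(4+4\|A\|)/(1-\kappa)\rceil$ calls.

### 3.2. The algorithm

The following procedure enforces (2.2).

**Procedure Restore$(z,r)$**

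1. While $\|c(x)\|>r^2$: obtain $y$ from (3.1) with $b=c(x)$, and set $x\leftarrow x-\alpha A^Ty$. Here $\alpha$ is the largest of $1,\frac12,\frac14,\dots$ with $\|c(x-\alpha A^Ty)\|\le(1-\frac\alpha2)\|c(x)\|$.
2. While $\|A\nabla_x\mathcal L\|>r$: obtain $y$ from (3.1) with $b=A\nabla_x\mathcal L$, and set $\lambda\leftarrow\lambda-y$.

The main algorithm has an optional *probe* for negative curvature, which is described in §5.

**Algorithm A: Inexact SQP with a fixed forcing term**

Given $\kappa\in[\frac12,1)$, set $z\leftarrow(x_0,0)$, $\nu\leftarrow1$, and $M\leftarrow1$.

1. *(New stage.)* Set $r\leftarrow\nu/M$, $z\leftarrow\mathrm{Restore}(z,r)$, and $\hat z\leftarrow z$.
2. Compute $R$ and $S$ from (2.1). If $S=r^2$, go to 5.
3. *(Solve.)* Set $s\leftarrow r$, and call the solver with $\mu=\nu$ and $b=-R$ to obtain $p$.
   - If $p$ fails Test I, let $d$ be its primal part and go to 4.
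   - Otherwise let $(d,\delta)=\hat z+p-z$. If $r\|d\|>\kappa S$, go to 4.
   - Otherwise take a *short step*: set $\hat z\leftarrow\hat z+p$ and go to 2.
4. *(Move.)* Let $u=\pm sd/(2\|d\|)$, with the sign chosen so that $\nabla_x\mathcal L^Tu\le0$. If $x+u\in X$ and $z^+=\mathrm{Restore}((x+u,\lambda),r)$ satisfies
$$\mathcal L(z^+)\le\mathcal L(z)-Ms^3/32, \tag{3.2}$$
set $z\leftarrow z^+$, leave $\hat z$ unchanged, and go to 2. Otherwise set $M\leftarrow2M$ and go to 1.
5. If the probe is enabled and returns a pair $(d,s)$, go to 4. Otherwise *report* $\hat z$, set $\nu\leftarrow\nu/2$, and go to 1.

The radius $r$ starts at one and is halved from each stage to the next. Every direction that reaches Step 4 satisfies, with $\mu=Ms$, either Test II or the following condition.

**Long Step Condition.** We have $d\ne0$ and, for some $\delta$ and some $\tau\in\{0,1\}$,

$$\|\tau F+K_\mu(d,\delta)\|\le s\|d\|\quad\text{and}\quad\tau s\le2\|d\|. \tag{3.3}$$

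In the second case of Step 3 this holds with $\tau=1$, because the residual is at most $\kappa S<r\|d\|$ and $\|d\|>\kappa r\ge r/2$. The probe will return only directions that satisfy Test II or (3.3) with $\tau=0$. Its scales will satisfy $r\le s\le\omega/M$ for a fixed $\omega\ge1$. When the probe is disabled we put $\omega=1$.

## 4. Global Analysis

**Assumptions 4.1.** *The functions $f$ and $c$ are twice continuously differentiable, and:*

*(a) on an open convex set $\Omega$ containing all points within distance one of $X$, their first and second derivatives are bounded and their second derivatives are Lipschitz continuous;*

*(b) $f$ is bounded below on $X$;*

*(c) $A(x)A(x)^T\succeq\sigma^2I$ on $X$, for some $\sigma>0$.*

Throughout §§4–5, $C$ denotes a positive constant that may change from line to line. It depends only on the constants in Assumptions 4.1, on $f(x_0)-\inf_Xf$, and on $\bar c$ and $\omega$. It does not depend on $M$, $\nu$, $r$, $s$, $\kappa$, the dimensions, or the solver. Lemmas 4.2–4.6 hold with or without the probe.

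Since $AA^T\lambda=A\nabla_x\mathcal L-Ag$, there is a constant $\bar\lambda$ with $\|\lambda\|\le\bar\lambda$ at every $r$-balanced point with $r\le1$. Hence $\mathcal L$ is bounded below on these points. Also, $K_0$ is bounded and Lipschitz continuous when $x\in\Omega$ and $\lambda$ ranges over a bounded set.

We begin with the cost and the effect of restoration.

**Lemma 4.2.** *Fix $a>0$. Let $r\le1$ and $r\le s\le\omega$, and suppose that*

$$x\in X,\qquad\|\lambda\|\le\bar\lambda,\qquad\|c\|\le as^2,\qquad\|A\nabla_x\mathcal L\|\le as.$$

*Then $\mathrm{Restore}(z,r)$ uses at most $C(1+\ln(s/r))$ normal solves and trial points. It returns an $r$-balanced point $z^+$ with*

$$\|z^+-z\|\le Cs,\qquad|\mathcal L(z^+)-\mathcal L(z)|\le Cs^3.$$

*Here $C$ also depends on $a$.*

*Proof.* In the first loop $\|y\|\le2\|c\|/\sigma^2$. For $\alpha$ below a fixed constant the trial point lies in $\Omega$, and

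$$\|c(x-\alpha A^Ty)\|\le(1-\tfrac34\alpha)\|c\|+C\alpha^2\|c\|^2.$$

Since $\|c\|\le\bar c$, the accepted $\alpha$ is bounded away from zero. So $\|c\|$ decreases geometrically, the iterates stay in $X$, and the loop has the stated length. Summing the decreases in $\|c\|$ gives $\sum\alpha\|y\|\le Cs^2$.

It follows that $x$ moves by at most $Cs^2$ and that $\|A\nabla_x\mathcal L\|\le Cs$ throughout this loop. One step changes $\mathcal L$ by at most

$$\alpha\|y\|\,\|A\nabla_x\mathcal L\|+C\alpha^2\|y\|^2,$$

and these changes sum to at most $Cs^3$.

Each pass through the second loop divides $\|A\nabla_x\mathcal L\|$ by at least four. This loop therefore also has the stated length. It changes $\lambda$ by at most $Cs$, and so it changes $\mathcal L$ by at most $Csr^2$. ∎

The next lemma takes the place of information about the inertia.

**Lemma 4.3.** *If $z$ is $r$-balanced, the vector $u$ in Step 4 satisfies*

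$$\|Au\|\le2s^2,\qquad\nabla_x\mathcal L^Tu+\tfrac12u^TWu\le-(M-C)s^3/8.$$

*Proof.* Write $\gamma=\nabla_x\mathcal L$ and $\mu=Ms\le\omega$. We first show that

$$\|Ad\|\le3s\|d\|,\qquad d^T(W+\mu I)d\le\tau|\gamma^Td|+Cs\|d\|^2. \tag{4.1}$$

Under Test II this holds with $\tau=0$. Under (3.3) we have

$$\tau\gamma+(W+\mu I)d+A^T\delta=e_1,\qquad\tau c+Ad=e_2,$$

with $\|e_1\|,\|e_2\|\le s\|d\|$. By (2.2) and (3.3), $\tau\|c\|\le2s\|d\|$ and $\tau\|A\gamma\|\le2\|d\|$. The second equation now gives the bound on $Ad$. Multiplying the first equation by $A$ gives $\|\delta\|\le C\|d\|$. Multiplying it by $d^T$ then gives the rest of (4.1).

Let $\alpha=s/(2\|d\|)$, so that $\alpha\tau\le1$. Then $\|Au\|\le\frac32s^2$, and

$$\gamma^Tu+\tfrac12u^TWu\le-\alpha\left(1-\tfrac12\alpha\tau\right)|\gamma^Td|-\tfrac12\alpha^2(\mu-Cs)\|d\|^2\le-(M-C)s^3/8.\qquad∎$$

**Lemma 4.4.** *The base point is $r$-balanced throughout each stage, and $M\le C$. Every accepted move has $\|z^+-z\|\le Cs$. The scales of all accepted moves in the run satisfy $\sum s^3\le C$.*

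*Proof.* We argue by induction along the run. In Step 1, Lemma 4.2 applies with $s=1$ in the first stage and with $s=2r$ in later stages.

In Step 4, if $x+u\in\Omega$, then (2.2), Lemma 4.3, and Taylor's theorem give

$$\|c(x+u)\|\le as^2,\qquad\|A(x+u)\nabla_x\mathcal L(x+u,\lambda)\|\le as,$$

with a constant $a$ independent of $M$. So Lemma 4.2 applies whenever Step 4 calls Restore. It shows that $z^+$ is balanced, that $\|z^+-z\|\le Cs$, and, with Lemma 4.3, that

$$\mathcal L(z^+)\le\mathcal L(z)-Ms^3/8+Cs^3.$$

Recall that $s\le\omega/M$. Once $M$ exceeds a fixed constant, we therefore have $x+u\in\Omega$, $as^2\le\bar c$, and (3.2). From then on $M$ is never doubled.

Finally, Step 1 raises $\mathcal L$ by at most $Cr^3$, and these amounts are summable over the stages. Each accepted move lowers $\mathcal L$ by at least $s^3/32$, and $\mathcal L$ is bounded below on balanced points. ∎

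We now show that a move loses little of the work invested in the target.

**Lemma 4.5.** *In Step 2 we always have $\|\hat z-z\|\le CS/r$. After an accepted move of scale $s$, the new value of $S$ satisfies $S^+\le C(s/r)^2S$.*

*Proof.* Multiplying the first block of $R$ by $A$ and using (2.2) gives

$$\|\hat\lambda-\lambda\|\le C(\|R\|+r+\|\hat x-x\|)\le CS/r.$$

This proves the first claim. Since the target does not move, the new residual satisfies

$$\begin{aligned}R^+-R={}&\big[F(z^+)-F(z)-K_0(z)(z^+-z)\big]\\&+\big[K_0(z^+)-K_0(z)\big](\hat z-z^+)-\nu\,(x^+-x,\,0).\end{aligned} \tag{4.2}$$

Using $\|z^+-z\|\le Cs$ and $\nu=Mr\le Cr$, we obtain

$$\|R^+\|\le S+C(s^2+sS/r+rs),\qquad r\|\hat x-x^+\|\le S+Crs.$$

The second claim follows from $r\le s$ and $r^2\le S$. ∎

**Lemma 4.6.** *A stage of radius $r$ terminates. It evaluates the problem functions and their derivatives at no more than $Cr^{-3}$ points. Outside the probe it makes at most $Cr^{-3}/(1-\kappa)$ calls.*

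*Proof.* At most one move of the stage is rejected. Since $1+\ln y\le y^3$ for $y\ge1$, Lemma 4.4 gives

$$\sum\big(1+\ln(s/r)\big)\le Cr^{-3}, \tag{4.3}$$

where the sum is over all moves attempted in the stage. By Lemma 4.2 this bounds the evaluations and the normal solves. It also bounds the number of calls in Step 3 that lead to Step 4.

It remains to count the short steps. The quantity $\ln(S/r^2)$ is nonnegative, and it starts the stage at no more than $\ln(C/r^2)$. By Lemma 4.5 and (4.3), the moves raise it by at most $Cr^{-3}$ in total.

A short step gives $S^+\le\max\{\kappa S,r^2\}$. So it either lowers $\ln(S/r^2)$ by at least $\ln(1/\kappa)\ge1-\kappa$, or it leads to Step 5. Step 5 is followed by an attempted move or by the end of the stage. Hence there are at most $Cr^{-3}/(1-\kappa)$ short steps. ∎

Since $M$ is doubled only finitely often, the algorithm reports a point $\hat z_j$ for each shift $\nu=2^{-j}$, $j\ge0$.

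**Theorem 4.7.** *Let Assumptions 4.1 hold, and run Algorithm A without the probe, using any solver as in §3.1. Then $\|F(\hat z_j)\|\le C4^{-j}$ for all $j$. For every $\epsilon\in(0,1]$, an $\epsilon$-KKT point is reported after at most*

$$\frac{C\,\epsilon^{-3/2}}{1-\kappa}$$

*calls to the solver, with evaluations at no more than $C\epsilon^{-3/2}$ points.*

*Proof.* At a report we have $S=r^2$. Hence $\hat x\in\Omega$ and, by Lemma 4.5, $\|\hat z-z\|\le Cr$. Taylor's theorem gives

$$\|F(\hat z)\|\le\|R\|+\nu\|\hat x-x\|+C\|\hat z-z\|^2\le C\nu^2.$$

The stages up to the report of $\hat z_j$ have radii $1,\frac12,\frac14,\dots$, all at least $2^{-j}/C$. By Lemma 4.6 they use at most $C8^j/(1-\kappa)$ calls and $C8^j$ evaluation points. Take the first $j$ for which $C4^{-j}\le\epsilon$. ∎

Outside the solver, the algorithm uses a bounded number of products with $W$, $A$, and $A^T$ per call and per stage.

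The exponent $3/2$ is optimal. By [4, Theorem 1], any deterministic method with access to exact derivatives needs $\Omega(\epsilon^{-3/2})$ evaluations to reach $\|g\|\le\epsilon$ on some function with a 1-Lipschitz Hessian and initial gap at most one. The functions used there have gradients of norm $O(\epsilon^{1/4})$ and Hessians of norm $O(\epsilon^{1/2})$ [4, Lemma 3]. After appending $t$ variables constrained to be zero, they satisfy Assumptions 4.1 uniformly in $\epsilon$.

## 5. Second-Order Analysis

Theorem 4.7 does not exclude saddle points. Let

$$\theta(z)=\min\{v^TW(z)v:\ A(x)v=0,\ \|v\|=1\},$$

with $\theta=+\infty$ if $t=n$. In this section we suppose that a number $\omega\ge1$ is known such that $\|W\|\le\omega$ at all 1-balanced points.

Inverse iteration from a random vector does not work with our solver. The wanted eigenvector has an initial component of order $(n+t)^{-1/2}$, and an error of fixed relative size can erase it. However, whatever is erased from the solution must appear in the residual. We therefore continue from a combination of the solution and the residual. Its coefficients are drawn after the solver has answered, so that the solver cannot arrange a cancellation.

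Fix $\zeta\in(0,1)$. On its $k$th use, the probe takes $m_k=\lceil\log_2(4(n+t)k^2/\zeta)\rceil$.

**Procedure Probe.** Set $\mu\leftarrow\nu$. While $\mu\le\omega$, do the following.

1. Set $s\leftarrow\mu/M$, and draw $y$ uniformly from the unit sphere of $\mathbb R^{n+t}$.
2. Repeat $m_k$ times:
   - By iterative refinement with shift $\mu$ and tolerance $s$, find $p=(d,\delta)$ such that $e=y-K_\mu p$ has $\|e\|\le\frac1{64}$. If an answer of the solver fails Test I, return its primal part and $s$.
   - If $s\|d\|\ge2$, return $(d,s)$.
   - Draw $\psi$ uniformly from $[0,2\pi]$, and form $y'=e\cos\psi+\frac s{64}(d,0)\sin\psi$. If $y'\ne0$, set $y\leftarrow y'/\|y'\|$.
3. Set $\mu\leftarrow\mu+s/64$.

If the loop ends, the probe returns nothing.

A direction returned at the first exit satisfies Test II. At the second exit $\|K_\mu p\|\le2\le s\|d\|$, which is (3.3) with $\tau=0$. In both cases $r\le s\le\omega/M$, as §3.2 requires.

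**Lemma 5.1.** *If $\theta(z)<-\nu$, then, conditionally on the past, the $k$th probe returns nothing with probability at most $\zeta/(2k^2)$.*

*Proof.* Write $\theta=\theta(z)\in[-\omega,-\nu)$. One of the scheduled shifts satisfies $|\theta+\mu|\le s/64$. It suffices to bound the probability of completing the inner loop at that shift.

A minimizer $v$ in the definition of $\theta$ satisfies $Av=0$ and $Wv+A^Tw=\theta v$ for some $w$. Let $\xi$ be the unit vector along $(v,w)$, and let $a=|\xi^Ty|$. By the symmetry of $K_\mu$,

$$\xi^Ty=\xi^Te+(\theta+\mu)\,\xi^T(d,0).$$

Hence the planar vector $\big(\xi^Te,\ \frac s{64}\xi^T(d,0)\big)$ has length at least $a/\sqrt2$. Let $\psi_0$ be its angle, which is determined before $\psi$ is drawn.

If the probe has not returned, then $\|y'\|\le\sqrt5/64$. The next value of $a$ therefore satisfies

$$a^+\ge\frac{64}{\sqrt{10}}\,|\cos(\psi-\psi_0)|\,a\ge16\,|\cos(\psi-\psi_0)|\,a.$$

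The inequality $\sin x\ge2x/\pi$ on $[0,\pi/2]$ gives $\mathbb E|\cos(\psi-\psi_0)|^{-1/2}\le2$. Let $Y_i$ equal $a^{-1/2}$ after $i$ repetitions if the probe is still running, and zero otherwise. We have shown that $\mathbb EY_{i+1}\le\frac12\mathbb EY_i$.

The initial value of $a$ is distributed as $|G_1|/\|G\|$ for a standard Gaussian vector $G$, and this ratio is independent of $\|G\|$. Using $\mathbb E|G_1|^{-1/2}\le2$ and Jensen's inequality,

$$\mathbb EY_0=\frac{\mathbb E|G_1|^{-1/2}}{\mathbb E\|G\|^{-1/2}}\le2(n+t)^{1/4}.$$

Since $a\le1$, completing the loop implies $Y_{m_k}\ge1$. This has probability at most $2^{1-m_k}(n+t)^{1/4}\le\zeta/(2k^2)$. ∎

**Theorem 5.2.** *Let Assumptions 4.1 hold, let $\omega$ be as above, and run Algorithm A with the probe. With probability at least $1-\zeta$, the following holds for all $\epsilon\in(0,1]$ simultaneously. A point with*

$$\|F(\hat z)\|\le\epsilon\quad\text{and}\quad\theta(\hat z)\ge-\sqrt\epsilon$$

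*is reported after evaluations at no more than $C\epsilon^{-3/2}$ points and at most*

$$\frac{C\,\epsilon^{-3/2}}{1-\kappa}\,\ln\frac{2(n+t)}{\epsilon\zeta}$$

*calls. Almost surely, every limit point of the reported sequence satisfies $F=0$ and $\theta\ge0$.*

*Proof.* By Lemma 5.1 and a union bound, with probability at least $1-\zeta$ every report is made at a base point with $\theta(z)\ge-\nu$. By the Borel–Cantelli lemma, almost surely this is true of all but finitely many reports.

At such a report $\|\hat z-z\|\le Cr$. A unit vector $v$ with $A(\hat x)v=0$ has $\|A(x)v\|\le Cr$, so it lies within $Cr$ of its projection onto the null space of $A(x)$. Hence

$$\theta(\hat z)\ge-\nu-Cr\ge-C\nu.$$

As in Theorem 4.7, $\|F(\hat z)\|\le C\nu^2$. The claim about limit points follows, because $\theta$ is continuous where $A$ has full rank.

Consecutive shifts have ratio $1+1/(64M)$, and $M\le C$. A probe that returns the scale $s$ has therefore examined at most $C(1+\ln(s/r))$ shifts. At most one probe per stage returns nothing, and it examines at most $C(1+\ln(1/r))$ shifts. By (4.3), a stage examines at most $Cr^{-3}$ shifts in all.

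Each shift costs at most $Cm_k/(1-\kappa)$ calls, and $k\le C8^j$ up to the report of $\hat z_j$. Summing over the stages as in Theorem 4.7 completes the proof. ∎

## 6. Dependence on the Forcing Term

We now take $t=0$. We assume only that $\nabla^2f$ is 1-Lipschitz on $\mathbb R^n$ and that $f(x_0)-\inf f\le\Delta$. No bound on $\|\nabla^2f\|$ is imposed, so the linear systems may be arbitrarily ill conditioned. A general Lipschitz constant $L$ is handled by scaling $f$, which turns $\Delta\epsilon^{-3/2}$ into $\sqrt L\,\Delta\epsilon^{-3/2}$.

**Theorem 6.1.** *In this setting, one stage of Algorithm A with $M=2$, $\nu=\sqrt\epsilon$, and no probe reports a point with $\|g\|\le\epsilon$ after at most*

$$1+\frac{128\,\Delta\epsilon^{-3/2}+\ln\max\{1,\,4\|g(x_0)\|/\epsilon\}}{1-\kappa}$$

*calls. Every call has tolerance $s=\sqrt\epsilon/2$.*

*Proof.* Here $r=\sqrt\epsilon/2$, Restore does nothing, and (4.1) holds with $C=1$. Each move lowers $f$ by at least $r^3/8-r^3/48>r^3/10$. So all moves are accepted, and their number $N$ is at most $80\Delta\epsilon^{-3/2}$.

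The three terms in (4.2) have norms at most $r^2/8$, $S/2+r^2/4$, and $r^2$. Hence a move gives $S^+\le3S$. If $S_0$ is the initial value of $S$, the number of short steps is at most

$$1+\frac{\ln(S_0/r^2)+N\ln3}{1-\kappa}.$$

Adding $N$ and using $1-\kappa\le\frac12$ gives the stated bound. At the report, $\|g(\hat x)\|\le r^2+\nu r+r^2/2<\epsilon$. ∎

By a *query* we mean one of the following, at a point chosen by the method:

- an evaluation of $f$ and $g$;
- a Hessian-vector product;
- a solver call with any $\mu>0$, any $b$, and a tolerance $s\ge\sqrt\epsilon/2$.

The method of Theorem 6.1 makes a bounded number of queries per call. One might hope that acceleration, or the reuse of earlier answers, would improve the dependence on $1-\kappa$. The next result excludes this.

**Theorem 6.2.** *There are universal constants $c_0,c_1>0$ with the following property. Let $\kappa\in[\frac12,1)$ and $\Delta\epsilon^{-3/2}\ge c_1$. For every deterministic method there are a dimension $n$, a function $f$ as above with $x_0=0$ and $\|g(0)\|\le c_1\epsilon$, and valid solver answers, for which the method needs at least*

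$$\frac{c_0\,\Delta\epsilon^{-3/2}}{1-\kappa}$$

*queries to output a point with $\|g\|\le\epsilon$.*

*Proof.* Carmon, Duchi, Hinder, and Sidford [4, Lemmas 1–3] construct a smooth function $\varphi:\mathbb R^2\to[-12,12]$ with three properties:

- Its derivatives of orders one to three are bounded by a universal constant $\ell\ge1$.
- $\varphi(a,b)=0$ whenever $|a|\le\frac12$.
- With $y_0=1$, the function $\bar f(y)=\sum_{i=1}^T\varphi(y_{i-1},y_i)$ has $\|\nabla\bar f(y)\|>1$ whenever $|y_T|<1$.

Put $s_0=\sqrt\ell/4$, $C_0=4\ell^2/s_0^2+12$, and $m=\lfloor1/(C_0(1-\kappa^2))\rfloor$. If $m=0$, then $1-\kappa$ is bounded below by a universal constant, and the claim follows from the bound of [4] for exact Hessians. We may thus assume $m\ge1$, so that $m\ge1/(4C_0(1-\kappa))$.

*The function.* Take $T$ blocks of $m+2$ variables $x_{i,k}$, ordered lexicographically, and let $D=T(m+2)$. Set $a_1=a_{m+2}=1$ and $a_k=m^{-1/2}$ otherwise, so that $\|a\|^2=3$. With $x_{0,m+2}=1$, define

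$$h(x)=\sum_{i=1}^T\varphi(x_{i-1,m+2},\,x_{i,1})+\frac\Lambda2\sum_{i=1}^T\sum_{k=1}^{m+1}\Big(\frac{x_{i,k+1}}{a_{k+1}}-\frac{x_{i,k}}{a_k}\Big)^2.$$

The terms of the first sum involve disjoint pairs of variables. Its Hessian $B$ therefore has norm at most $\ell$, and $\nabla^2h$ is tridiagonal and $\ell$-Lipschitz. Also $h(0)-\inf h\le24T$ and $\|\nabla h(0)\|\le\ell$. Let $V_j$ be the span of the first $j$ coordinate vectors. Then $x\in V_j$ implies $\nabla h(x)\in V_{j+1}$.

We claim that, for $\Lambda$ large enough,

$$\|\nabla h(x)\|\le\tfrac14\quad\Longrightarrow\quad x_{T,m+2}\neq0. \tag{6.1}$$

The gradient of the first sum is bounded. So the hypothesis forces the $i$th block of $x$ to equal $y_ia+O(1/\Lambda)$ for some $y_i$, uniformly in $x$. The inner product of $a$ with the $i$th block of $\nabla h(x)$ is then $\partial_i\bar f(y)+O(1/\Lambda)$. Hence $\|\nabla\bar f(y)\|\le\sqrt3/4+O(1/\Lambda)<1$. This gives $|y_T|\ge1$ and proves (6.1).

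We also require $\Lambda\ge2(m+2)\ell(1+\ell/s_0)$.

*The solver.* Let $K=\nabla^2h(x)+\mu I$ with $\mu>0$, and let $b\in V_j$ with $j<D$. We show that some $p\in V_j$ passes Test I, or passes Test II with tolerance $s_0$.

Let coordinate $j+1$ be $(i,l)$, and let $K'$ be the principal submatrix of $K$ on the blocks before $i$. If $K'$ has an eigenvalue at most $s_0$, its eigenvector, padded with zeros, passes Test II. Suppose then that $K'\succ s_0I$, which is vacuous if $i=1$.

Let $p\in V_j$ minimize the norm of $w=b-Kp$. Then $w\in V_{j+1}$, the first $j$ entries of $Kw$ vanish, and $\|w\|^2=w^Tb$. Let $w'$ be the part of $w$ in the blocks before $i$, and let $\eta_k=w_{i,k}/a_k$. The rows of $Kw$ in those blocks give

$$\|w'\|\le(\ell/s_0)|\eta_1|.$$

Summing the first $q$ rows of block $i$ with the weights $a_k$ gives

$$\Lambda(\eta_{q+1}-\eta_q)=(Bw)_{i,1}+\mu\sum_{k\le q}a_k^2\eta_k\qquad(1\le q<l), \tag{6.2}$$

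where $|(Bw)_{i,1}|\le\ell(1+\ell/s_0)|\eta_1|$.

If $\eta_1=0$, these relations give $w=0$, and Test I holds. Otherwise rescale $b$ so that $\eta_1=1$. By induction in (6.2), each increment $\eta_{q+1}-\eta_q$ is at least $-1/(2m+4)$, and $\eta_k\ge\frac12$ for all $k\le l$. It follows that $\eta_k\le\eta_l+\frac12\le2\eta_l$ for $k\le l$. Therefore

$$\|w\|^2\le\ell^2/s_0^2+12\eta_l^2\le C_0\eta_l^2\le C_0m\,w_{i,l}^2.$$

Since $b_{i,l}=0$, we obtain

$$\|w\|^2=w^Tb\le\Big(1-\frac1{C_0m}\Big)^{1/2}\|w\|\,\|b\|\le\kappa\|w\|\,\|b\|,$$

which is Test I.

*Scaling and rotation.* Let $\beta=2\sqrt{\ell\epsilon}$, $T=\lfloor\Delta\ell/(24\beta^3)\rfloor$, and $n=3D+1$. Define

$$f(x)=(\beta^3/\ell)\,h(U^Tx/\beta),$$

where $U$ has orthonormal columns $u_1,\dots,u_D$. This function has a 1-Lipschitz Hessian and gap at most $\Delta$. Moreover $\|g\|=4\epsilon\|\nabla h\|$, and the tolerance $s_0$ for $h$ corresponds to $\sqrt\epsilon/2$ for $f$.

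On receiving the $q$th query, choose $u_q$ orthogonal to the earlier columns and to all vectors in the queries so far. Later columns will also be orthogonal to these vectors, so $U^T$ maps them into $V_{q-1}$. Function values, gradients, and Hessian-vector products then depend only on $u_1,\dots,u_q$. The same is true of the solver answers constructed above. In the case of Test I, the component of $b$ orthogonal to the range of $U$ is solved exactly, by dividing it by $\mu$.

If the method stops after fewer than $D$ queries, choose the remaining columns orthogonal to its output as well. By (6.1), that output has $\|g\|>\epsilon$. Finally, $D\ge Tm\ge c_0\Delta\epsilon^{-3/2}/(1-\kappa)$ when $c_1$ is large enough. ∎

## 7. Final Remarks

Fast local convergence can be added to the method of Theorem 4.7. From each reported point, run a separate inexact Newton iteration $w\leftarrow w+p$, calling the solver at $w$ with $b=-F(w)$ and $\mu=s=\|F(w)\|$. Abandon it and resume Algorithm A if its primal part lies outside $X$, if Test I fails, or if $\|F\|$ is not reduced by the factor $(1+\kappa)/2$. This adds $O(\ln^2(2/\epsilon)/(1-\kappa))$ calls and evaluations before an $\epsilon$-KKT point is found.

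Near a KKT point with $\theta>0$, Test II cannot hold and $K_\mu^{-1}$ is bounded. Hence

$$\|F(w+p)\|\le\kappa'\|F(w)\|+O(\|F(w)\|^2),$$

where $\kappa'\le\kappa$ is the relative residual achieved. If such a point is a limit of reported points, the Newton iteration is eventually never abandoned. It then converges linearly, and superlinearly if $\kappa'\to0$, as in [8].

Our results have the following limitations. The constants in §§4–5 depend on $\sigma$ and on the bounds for the derivatives, and singular Jacobians are not covered. The optimality of the factor $1/(1-\kappa)$ is proved only in the setting of §6, where the Hessian may be arbitrarily large and the solver may use Test II. We have not shown that the logarithm in Theorem 5.2 is necessary. Finally, Algorithm A takes moves of prescribed length to keep the analysis simple, and we have not tested it numerically.
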